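# Minimax rates and efficiency for semisupervised regression in latent structure networks on unknown curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many networks, node attributes vary along a hidden low-dimensional structure. We study a random dot product graph with $n$ nodes and degrees of order $N$. Its latent positions lie on an unknown curve, and the responses at its labeled nodes are linear in arclength. Earlier work shows that predictions based on a learned curve converge to the oracle prediction based on the true regressors. For curves with a $\gamma$-Hölder tangent, we prove that the minimax rate of this convergence is $N^{-1/2}+(N\log n)^{-\gamma}$. Our predictor attains this rate without knowing $\gamma$. For $\gamma\ge1/2$ we find its limit law and show that knowledge of the curve could not improve it. We also determine the minimax rate for predicting the mean response from any number of labels.

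**Keywords:** random dot product graph; manifold learning; regression; minimax rate; deconvolution

## 1 Introduction

Latent position models explain the edges of a network through unobserved vectors attached to its nodes [1]. In a random dot product graph [2], edge probabilities are inner products of these vectors. A latent structure network [3] further confines the vectors to a curve. When responses are recorded at some nodes, the unlabeled nodes can be used to learn the curve, and arclength along it can serve as a regressor.

Trosset et al. [4] proved that Isomap with raw-stress embedding recovers arclength consistently. Building on this, Acharyya et al. [5, Theorem 6] proved the result that we improve. For a dense graph and a fixed number $s$ of labels, their prediction differs from the oracle prediction by $o_P(1)$ along suitable sequences of graph sizes and neighbourhood parameters. Similar guarantees followed for multilayer networks [6] and network time series [7]. Recently, Trosset and Priebe [8] proved convergence to an oracle risk for general decision problems on smooth manifolds of any dimension. Optimality theory exists for unconstrained latent positions [9, 10], and for geodesic distances estimated from points observed exactly on a manifold [11]. We know of no optimal rate, limit law or lower bound for the problem of [5].

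We supply all three. Let the degrees have order $N\ge(\log n)^{1+a}$, and let the tangent of the curve be $\gamma$-Hölder. Our main result is that the oracle prediction can be approximated at the rate
$$N^{-1/2}+(N\log n)^{-\gamma}$$
uniformly in $s$, and that for fixed $s$ no predictor has a better rate. When the second term is negligible and the inner products stay away from $0$ and $1$, our predictor is asymptotically as accurate as the best predictor that knows the curve. Under a polylogarithmic degree condition, we also show that the minimax rate for predicting the mean response itself is
$$s^{-1/2}+N^{-1/2}+\{s(N\log n)^{\gamma}\}^{-1/3}.$$

As an illustration, take a dense graph, so that $N=n$. For the smooth curves of [5], the error $o_P(1)$ becomes $O_P(n^{-1/2})$. This rate is attainable exactly when $\gamma\ge1/2$. For $\gamma=1/4$, the best possible rate is $(n\log n)^{-1/4}$.

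Our predictor differs from that of [5], and several of its ingredients are borrowed. It uses least squares out-of-sample embedding [12], likelihood weights as in [9], local averaging as in manifold fitting [13], spanning trees for ordering points on an arc [14], and the half-sample jackknife [15]. Deconvolution kernels go back to [16] and were applied to manifolds in [17]. The resolution $(N\log n)^{-1/2}$ has a counterpart for binomial mixtures [18]. The lower bounds use the Bernstein–von Mises argument [19] and the methods of Le Cam and Assouad [20]. The main new steps are a deconvolution kernel computed directly from the edges, a second-order analysis of the resulting arclengths, and a family of oscillating curves that the graph cannot tell apart.

Section 2 collects background, and Section 3 describes the model and the predictors. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Section 6.

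## 2 Background notations, definitions and results

This section fixes notation and introduces the spectral and kernel tools that we need.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. The trimmed version of a vector $v$ is $v^\circ=v\,\mathbf 1\{\|v\|\le2\}$.

### 2.2 Preliminaries on random dot product graphs

**Definition 1 (Random dot product graph).** Let $X=[x_1|\cdots|x_n]^T\in\mathbb R^{n\times d}$ and $\rho\in(0,1]$. Given $X$, the adjacency matrix $A$ is symmetric and hollow, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(\rho x_i^Tx_j)$ for $i<j$.

The factor $\rho$ may depend on $n$; the setting of [5] is $\rho=1$. Throughout, we assume that for some fixed $a>0$,
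$$N:=n\rho\ge(\log n)^{1+a}.$$

**Definition 2 (Adjacency spectral embedding).** Let the diagonal matrix $\Theta$ hold the $d$ eigenvalues of largest magnitude of an adjacency matrix, and let $U$ hold corresponding orthonormal eigenvectors. The embedding is $\hat X=\rho^{-1/2}U|\Theta|^{1/2}$.

**Theorem 1** (Theorem 5.2 of [21]). *Suppose a graph on $n$ nodes has independent edges, each of probability at most $N/n$, where $N\ge\log n$. For every $k>0$ there is $C_k$ such that $\|A-\mathbb EA\|\le C_k\sqrt N$ with probability at least $1-n^{-k}$.*

### 2.3 Manifold learning by deconvolution

Fix a Schwartz function $K\ge0$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball, with $K(v)\ge1$ for $\|v\|\le\sqrt d$. A multiple of the squared Fourier transform of a narrow, even, nonnegative bump function has these properties. There is then a smooth $\varphi:\mathbb R^d\to\mathbb C^{1+d}$, supported in the unit ball, such that
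$$\mathbf K(v):=(K(v),\,vK(v))=\int\varphi(\omega)e^{\mathrm i\omega^Tv}\,d\omega .$$
For a finite family of vectors $v_j\in\mathbb R^d$, define the real vector
$$\mathcal K((v_j)_j)=\int\varphi(\omega)\prod_j(1+\mathrm i\,\omega^Tv_j)\,d\omega. \tag{1}$$
If the $v_j$ are independent, its expectation is exactly $\mathcal K((\mathbb Ev_j)_j)$. This identity will remove the noise in the edges.

## 3 Model and Methodology

We first describe the model and the oracle, and then construct the predictors.

### 3.1 The model and the oracle prediction

Fix $M\ge2$ and $\gamma\in(0,1]$. The class $\mathcal C_\gamma(M)$ consists of the pairs of a curve $\psi:[0,L]\to\mathbb R^d$ and a density $g$ on $[0,L]$ such that, for all $t,u$:

* **(C1)** $\|\dot\psi(t)\|=1$, $\ \|\dot\psi(t)-\dot\psi(u)\|\le M|t-u|^\gamma$ and $\|\psi(t)-\psi(u)\|\ge|t-u|/M$;
* **(C2)** $1/M\le g\le M$;
* **(C3)** $0\le\psi(t)^T\psi(u)\le1$ and $\int\psi\psi^Tg\succeq I/M$.

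Thus $d$ is the dimension of the span of the curve. Every simple $C^2$ arc of admissible latent positions, with a continuous positive density, belongs to some $\mathcal C_1(M)$. For statements about exact constants we also assume

* **(C4)** $1/M\le\psi(t)^T\psi(u)\le1-1/M$, and $\rho\to\rho_0\in[0,1]$.

Let $t_1,\dots,t_n$ be i.i.d. with density $g$, and put $x_i=\psi(t_i)$. We observe $A$ and
$$y_i=\alpha+\beta t_i+\epsilon_i,\qquad i\in[s],\quad 2\le s<n.$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the positions and the graph. The values $d,M,\rho$ are known.

By exchangeability we take the target node to be $r=s+1$. With bars denoting means over $[s]$, the oracle prediction of [5] is
$$\hat y_r=\bar y+\hat\beta(t_r-\bar t),\qquad \hat\beta=\frac{\sum_{i\le s}(y_i-\bar y)(t_i-\bar t)}{\sum_{i\le s}(t_i-\bar t)^2}.$$
Its derivatives $\partial_i=\partial\hat y_r/\partial t_i$, with $y$ held fixed, are $\partial_r=\hat\beta$ and
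$$\partial_i=-\frac{\hat\beta}s+(t_r-\bar t)\frac{y_i-\bar y-2\hat\beta(t_i-\bar t)}{\sum_{j\le s}(t_j-\bar t)^2},\qquad i\le s.$$
Under (C4), put $p_{tu}=\psi(t)^T\psi(u)$ and define
$$G(t)=\int\frac{\psi(u)\psi(u)^Tg(u)}{p_{tu}(1-\rho_0p_{tu})}\,du,\qquad \mathcal I(t)=\dot\psi(t)^TG(t)\dot\psi(t),\qquad V=\sum_{i=1}^{s+1}\frac{\partial_i^2}{\mathcal I(t_i)}.$$
The Fisher information $\mathcal I$ is bounded above and away from zero, uniformly in $\rho_0$. Also $V>0$ almost surely.

### 3.2 Prediction of responses on unknown manifold

Split $[n]$ into consecutive blocks $J_0,J_1,J_2,J$, the last three of size $\lfloor n/4\rfloor$. Put
$$h_0=(N\log n)^{-1/2},\qquad h=Hh_0,\qquad \Lambda=(N\log n)^{-\gamma}.$$
Here $H$, and $D$ below, are sufficiently large constants depending only on $d,M,K$.

Fix a smooth $\varsigma:\mathbb R\to[\frac1{2M},1-\frac1{2M}]$ that is the identity on $[\frac1M,1-\frac1M]$. Define the weight $w(p)=1/\{\varsigma(p)(1-\rho\varsigma(p))\}$.

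**Algorithm 1 (Arclength coordinates and prediction).**

1. Compute the spectral embedding $(\hat x_j)_{j\in J}$ of the subgraph on $J$. Set
$$B=\Big(\rho\sum_{j\in J}\hat x_j^\circ\hat x_j^{\circ T}\Big)^{-1},\qquad b_j=B\hat x_j^\circ,\qquad \tilde x_i=\sum_{j\in J}A_{ij}b_j\quad(i\in[n]).$$
2. For each grid point $c\in h\mathbb Z^d$ with $\|c\|\le2$, and for $\nu=0,1,2$, compute
$$S_\nu(c)=\frac1{h|J_\nu|}\sum_{i\in J_\nu}\Phi_i(c),\qquad \Phi_i(c)=\mathcal K\Big(\big(b_j(A_{ij}-\rho\,c^T\hat x_j^\circ)/h\big)_{j\in J}\Big).$$
Put $S_3=(S_1+S_2)/2$. Write $S_\nu=(S_\nu',S_\nu'')\in\mathbb R\times\mathbb R^d$.
3. Retain the grid points with $S_0'(c)\ge1/(8M)$. Among them, greedily select a maximal set with pairwise distances at least $Dh$. List these *knots* as $c_0,\dots,c_q$ along their Euclidean minimum spanning tree.
4. For $\nu=1,2,3$, put $m_k^\nu=c_k+hS_\nu''(c_k)/S_\nu'(c_k)$ and $\ell_k^\nu=\sum_{l=1}^k\|m_l^\nu-m_{l-1}^\nu\|$. Set $\hat\ell_k=2\ell_k^3-(\ell_k^1+\ell_k^2)/2$.
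5. With $\hat w_{ij}=w(\tilde x_i^{\circ T}\tilde x_j^\circ)$, set $\hat z_i=\hat\ell_{k(i)}$, where
$$k(i)=\arg\min_k\sum_{j\ne i}\hat w_{ij}(A_{ij}-\rho\,c_k^T\tilde x_j^\circ)^2.$$
6. Regress $y_i$ on $\hat z_i$, $i\in[s]$, by least squares. Return the slope $\tilde\beta$ and the fitted value $\tilde y_r$ at $\hat z_r$.

Choices among grid points are made lexicographically. If a step is undefined, or the tree is not a path, return $\tilde\beta=0$, $\tilde y_r=\bar y$ and $\hat z_i=0$.

**Remark 1.** The algorithm does not use $\gamma$. The product in (1) is a polynomial in $d$ variables. For fixed $d$, given the moments of $\varphi$, the algorithm therefore takes polynomially many arithmetic operations.

When labels are plentiful, they can also correct local errors in $\hat z$. Our second predictor does this, and it does use $\gamma$.

**Algorithm 2 (Locally corrected prediction).**

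1. If $s\ge\lfloor n/4\rfloor$, keep only $\lfloor n/4\rfloor-1$ labels, redefine $s$, and renumber the nodes so that $r=s+1$. Run Algorithm 1.
2. If $s\Lambda^2\le1$, return $y_r^\dagger=\tilde y_r$.
3. Otherwise, cut $\mathbb R$ into intervals of length $\Delta_0=(s\Lambda^2)^{-1/3}$. Let $T$ be the set of labeled nodes whose $\hat z_i$ lies in the same interval as $\hat z_r$. Return
$$y_r^\dagger=\frac1{|T|}\sum_{i\in T}\{y_i+\tilde\beta(\hat z_r-\hat z_i)\},$$
or $\tilde y_r$ if $T$ is empty.

## 4 Main results

We first bound what can be achieved when the curve is known, and then compare the unknown case with this benchmark. Below, $Z$ is a standard normal variable independent of $V$.

### 4.1 The case of known manifold

**Theorem 2.** *Fix $s,\alpha,\beta,\sigma$ and $(\psi,g)\in\mathcal C_\gamma(M)$, and assume (C4). Let $\check y$ be any sequence of predictors based on $A$, $y$, all the model parameters, and $(t_j)_{j>s+1}$. Then for every $x>0$,*
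$$\limsup_{n\to\infty}\mathbb P(\sqrt N|\check y-\hat y_r|\le x)\le\mathbb P(\sqrt V|Z|\le x).$$

The bound holds at each fixed curve. It reflects the uncertainty in the positions of the labeled nodes and the target.

### 4.2 The case of unknown manifold

Our main theorem identifies the minimax rate as
$$R_n=N^{-1/2}+(N\log n)^{-\gamma}.$$

**Theorem 3.** *(A) For every $\eta>0$ there are $C_\eta$ and $n_\eta$ such that, for all $n\ge n_\eta$, all $(\psi,g)\in\mathcal C_\gamma(M)$, all $2\le s<n$ and all $\alpha,\beta,\sigma$,*
$$\mathbb P\big(|\tilde y_r-\hat y_r|>C_\eta(|\beta|+\sigma)R_n\big)\le\eta .$$

*(B) Let $d\ge2$, and let $M$ exceed a constant $M_0(d)$. Fix $s,\alpha,\beta,\sigma$. There is $\kappa>0$ such that, for all large $n$,*
$$\inf_{\check y}\ \sup_{(\psi,g)\in\mathcal C_\gamma(M)}\mathbb P(|\check y-\hat y_r|\ge\kappa R_n)\ge\tfrac1{10},$$
*where the infimum is over all predictors based on $(A,y)$.*

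The idea of the proof is as follows. A single node can be located only to within $N^{-1/2}$, but all nodes together resolve the curve at the finer scale $h$. Replacing arcs of length $h$ by chords changes lengths by a relative amount $h^{2\gamma}$. Conversely, oscillations with wavelength a small multiple of $h_0$ can change lengths by this amount without being detected.

When the first term of $R_n$ dominates, the benchmark of Theorem 2 is attained.

**Theorem 4.** *In the setting of Theorem 2, suppose $(N\log n)^{-\gamma}=o(N^{-1/2})$, which always holds if $\gamma\ge1/2$. Then*
$$\sqrt N(\tilde y_r-\hat y_r)\to\sqrt V\,Z\quad\text{in distribution.}$$

Thus ignorance of the curve costs nothing to first order when $\gamma\ge1/2$. If $N$ grows like a power of $n$, Theorem 3(B) shows that this threshold is sharp.

We next take the mean response $\mu_r=\alpha+\beta t_r$ as the target. Put
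$$R_{n,s}=s^{-1/2}+N^{-1/2}+(\Lambda/s)^{1/3}.$$

**Theorem 5.** *Fix $\sigma$, and let the parameters range over $(\psi,g)\in\mathcal C_\gamma(M)$ and $|\alpha|,|\beta|\le1$.*

*(A) We have $y_r^\dagger-\mu_r=O_P(R_{n,s})$, uniformly over the parameters and over $2\le s<n$.*

*(B) Suppose $d\ge2$, $M>M_0(d)$ and $N\ge(\log n)^{1/(2\gamma)}$. There is $\kappa>0$ such that, for all large $n$ and all $2\le s<n$,*
$$\inf_{\check y}\ \sup_{\psi,g,\alpha,\beta}\mathbb P(|\check y-\mu_r|\ge\kappa R_{n,s})\ge\tfrac1{10}.$$

Finally, the convergence of power in [5, Corollary 2] has a uniform counterpart, which covers growing $s$ and local alternatives.

**Corollary 1.** *Fix a significance level. Let $\pi^*$ and $\hat\pi$ be the powers of the $F$-tests of $\beta=0$ that use the regressors $t_i$ and $\hat z_i$, respectively. Then $\hat\pi-\pi^*\to0$, uniformly over $\mathcal C_\gamma(M)$, over $3\le s<n$ and over all $\alpha,\beta,\sigma$.*

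## 5 Conclusion

Prediction on an unknown curve incurs one error from locating the nodes and another from measuring the curve. We have found the exact order of both, and the optimal limit law when the first dominates.

Several questions remain. Our results concern curves, and optimal rates in the higher-dimensional setting of [8] are not addressed. We have not determined the rate of the raw-stress predictor of [5], although our lower bounds apply to it. The constants $H$ and $D$ are chosen for the proofs, and we have not studied the method numerically.

## 6 Appendix

Throughout, $n$ is large, $E=A-\rho XX^T$ and $w_{ij}=w(x_i^Tx_j)$. We often use
$$\max(1/N,\,n^{-0.51})\le h_0=o(N^{-1/2}),\qquad h^{2\gamma}\le C\Lambda.$$
"With high probability" means with probability tending to one, uniformly over $\mathcal C_\gamma(M)$.

### 6.1 Proof of Theorem 2

**Lemma 1.** *Fix the model parameters and assume (C4). Let $T=[s+1]$ with $s$ fixed, or $T=\{r\}$ with $s$ arbitrary. Let $(t_i')_{i\in T}$ follow the posterior law of $(t_i)_{i\in T}$ given $A$, $y$ and $(t_j)_{j\notin T}$. Then the law of $v=(\sqrt N(t_i'-t_i))_{i\in T}$ is within total variation $o_P(1)$ of a normal law with mean $O_P(1)$ and covariance $\mathrm{diag}(1/\mathcal I(t_i))$.*

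**Proof.** For $i\in T$ and $x$ in the convex hull of the curve, put
$$l_i(x)=\sum_{j\notin T}\{A_{ij}\log(x^Tx_j)+(1-A_{ij})\log(1-\rho x^Tx_j)\}.$$
By (C4) and Chebyshev's inequality,
$$\nabla l_i(x_i)=\sum_{j\notin T}w_{ij}x_jE_{ij}=O_P(\sqrt N),\qquad \nabla^2l_i(x_i)=-N\{G(t_i)+o_P(1)\}.$$
The third derivatives are uniformly $O_P(N)$. With probability tending to one, $-\nabla^2l_i(x)\succeq\sum_{j\notin T}A_{ij}x_jx_j^T\succeq\kappa NI$ for all $x$.

Put $Z_i'=N^{-1/2}\dot\psi(t_i)^T\nabla l_i(x_i)$. Locally uniformly in $v_i$, we obtain
$$l_i(\psi(t_i+v_i/\sqrt N))-l_i(x_i)=Z_i'v_i-\mathcal I(t_i)v_i^2/2+o_P(1).$$
By (C1), the left side is at most $O_P(1)|v_i|-\kappa v_i^2$ for all admissible $v_i$.

Divide each remaining factor of the posterior density by its value at $v=0$. The factors from the responses and from edges within $T$ are uniformly $O_P(1)$, and they tend to one locally uniformly. The prior ratios $g(t_i+v_i/\sqrt N)/g(t_i)$ are at most $M^2$. They tend to one in $L^1_{\rm loc}$ almost surely, by Lebesgue's differentiation theorem.

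The unnormalized posterior density therefore differs from $\prod_i\exp\{Z_i'v_i-\mathcal I(t_i)v_i^2/2\}$ by $o_P(1)$ in $L^1$. The integral of this product is bounded below, so normalizing proves the claim. ∎

**Proof of Theorem 2.** Replacing $t$ by $t'$ changes $\sqrt N\hat y_r$ by $\sum_i\partial_iv_i+o_P(1)$, locally uniformly in $v$. By Lemma 1, the posterior distribution function of $\sqrt N\hat y_r$ is uniformly within $o_P(1)$ of that of a normal law with variance $V$. Every interval of length $2x$ thus has posterior mass at most $\mathbb P(\sqrt V|Z|\le x\mid V)+o_P(1)$. Apply this to the interval centred at $\sqrt N\check y$ and take expectations. ∎

### 6.2 Proof of Theorem 3(A)

If $\|x\|\le1$ and $\|v\|>2$, then $\|v-x\|\ge\|v\|/2>1$. Hence, for all $v$ and all $\|x\|\le1$,
$$\|v^\circ-x\|\le\|v-x\|,\qquad \|v-v^\circ\|+\|v-v^\circ\|^2\le6\|v-x\|^2. \tag{2}$$

Let $X_J$ and $E_J$ be the restrictions of $X$ and $E$ to $J$. Let $\mathcal F$ be generated by $X_J$ and the edges within $J$. Define $\mathcal E_1\in\mathcal F$ by
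$$\|E_J\|\le C\sqrt N,\qquad X_J^TX_J\succeq\frac{|J|}{2M}I,\qquad \|X_J^TE_JX_J\|\le CnNh_0 .$$
Let $\mathcal E_2\subset\mathcal E_1$ also require that $\|E\|\le C\sqrt N$ and that all degrees are at most $2N$.

The event $\mathcal E_2$ has high probability, by Theorem 1 and the Hoeffding and Bernstein inequalities. For the third condition, Bernstein's inequality gives the bound $Cn(1+\sqrt{\rho\log n})$, which is at most $CnNh_0$.

**Lemma 2.** *Let $Q=\rho\sum_{j\in J}b_jx_j^T$. On $\mathcal E_1$ there is an $\mathcal F$-measurable orthogonal matrix $W$ with*
$$\|Q-W\|\le Ch_0,\qquad \sum_{j\in J}\|\hat x_j^\circ-Wx_j\|^2\le Cn/N,\qquad \|B\|\le C/N.$$
*On $\mathcal E_2$, the errors $\delta_i=\|\tilde x_i-Wx_i\|$ satisfy $\sum_{i\le n}\delta_i^2\le Cn/N$. The constants do not depend on $H$ or $D$.*

**Proof.** By Weyl's inequality, the diagonal entries of $\Theta$ lie in $[\kappa N,CN]$. Put
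$$Q_0=(\hat X^T\hat X)^{-1}\hat X^TX_J=\rho^{1/2}\Theta^{-1/2}U^TX_J,$$
so that $\|Q_0\|\le C$. The eigenvector equation gives
$$\hat X=X_JQ_0^T+\rho^{-1/2}E_JU\Theta^{-1/2}.$$
The last term has Frobenius norm at most $C\sqrt{n/N}$. Consequently $\|\hat X^TE_J\hat X\|\le CnNh_0+Cn$, and
$$Q_0Q_0^T=I-\rho\,\Theta^{-1}\hat X^TE_J\hat X\,\Theta^{-1}=I+O(h_0).$$
Let $W$ be the orthogonal polar factor of $Q_0$. Then $\|Q_0-W\|\le Ch_0$ and $\sum_J\|\hat x_j-Wx_j\|^2\le Cn/N$.

By (2), trimming preserves the last bound and changes $\hat X^T\hat X$ and $\hat X^TX_J$ by $O(n/N)$. Since $\hat X^T\hat X\succeq\kappa nI$, we get $\|B\|\le C/N$ and $\|Q-Q_0\|\le C/N$.

Finally, $\tilde x_i-Qx_i=\sum_{j\in J}E_{ij}b_j$. The squared norms of these vectors sum to at most $\|E\|^2\sum_J\|b_j\|^2\le Cn/N$. ∎

**Lemma 3.** *If $v=\sum_jv_j$ and $\Sigma=\sum_j\|v_j\|^2$, then*
$$\|\mathcal K((v_j)_j)-\mathbf K(v)\|\le C(e^{8\Sigma}-1)(1+\|v\|)^{-4}.$$

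**Proof.** For complex $z$ we have $|(1+z)e^{-z}-1|\le e^{2|z|^2}-1$. Indeed, for $|z|\le1$ the power series bounds the left side by $|z|^2$. For $|z|>1$, use $|(1+z)e^{-z}|\le e^{|z|^2/2}$.

Hence the entire function
$$F(\omega)=\prod_j(1+\mathrm i\omega^Tv_j)e^{-\mathrm i\omega^Tv_j}-1$$
is bounded by $e^{8\Sigma}-1$ on the complex ball of radius $2$. Cauchy's estimates bound its derivatives of order at most four on the real unit ball by $C(e^{8\Sigma}-1)$. The difference in the lemma equals $\int\varphi(\omega)F(\omega)e^{\mathrm i\omega^Tv}d\omega$. Integrate by parts four times. ∎

Now condition on $\mathcal F$, within $\mathcal E_1$. The curve $\Psi=Q\psi$ has speed $1+O(h_0)$ and satisfies the inequalities of (C1) with $2M$ in place of $M$. Let $t(c)$ minimize $\|\Psi(t)-c\|$. Then
$$|t-t(c)|\le4M\|\Psi(t)-c\|,\qquad\text{so}\qquad \int\Big(1+\frac{\|\Psi(t)-c\|}h\Big)^{-2}g(t)\,dt\le Ch. \tag{3}$$

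The pairs $(t_i,(A_{ij})_{j\in J})$, $i\notin J$, are conditionally i.i.d. Let $\mathcal B_i$ be the event that
$$\sum_{j\in J}A_{ij}\le N\qquad\text{and}\qquad\|\tilde x_i-Qx_i\|\le Ch_0\log n.$$
Bernstein's inequality gives $\mathbb P(\mathcal B_i^c\mid\mathcal F,t_i)\le n^{-10}$. In Lemma 4 and the proof of Lemma 5, we replace $\Phi_i$ by $\Phi_i\mathbf 1_{\mathcal B_i}$ in the definition of $S_\nu$. With high probability this changes nothing. Put
$$\bar S(c)=\mathbb E[S_\nu(c)\mid\mathcal F],\qquad S_*(c)=\frac1h\int\mathbf K\Big(\frac{\Psi(t)-c}h\Big)g(t)\,dt .$$

**Lemma 4.** *If $H$ is large enough, the following hold on $\mathcal E_1$.*

*(i) $\|\bar S(c)-S_*(c)\|\le n^{-0.9}$ for every grid point $c$.*

*(ii) Fix $\nu\in\{0,1,2\}$, fix $p$ grid points whose values $t(c)$ are pairwise at least $h$ apart, and fix vectors $a_c$ with $\|a_c\|\le h$. With conditional probability at least $1-e^{-n^{0.01}}$,*
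$$\Big|\sum_ca_c^T\{S_\nu(c)-\bar S(c)\}\Big|\le n^{-0.47}\sqrt{ph}.$$

**Proof.** Take $v_j=b_j(A_{ij}-\rho c^T\hat x_j^\circ)/h$, whose sum is $(\tilde x_i-c)/h$. We have $\|v_j\|^2\le C(A_{ij}+\rho^2)/(Nh)^2$. With expectations taken given $(\mathcal F,t_i)$, each of
$$\mathbf 1_{\mathcal B_i}\sum_j\|v_j\|^2,\qquad \sum_j\mathbb E\|v_j\|^2,\qquad \sum_j\|\mathbb Ev_j\|^2$$
is therefore at most $C/(Nh^2)=C\log n/H^2$. Fix $H\ge1$ so that this is at most $(\log n)/800$. Lemma 3 and the definition of $\mathcal B_i$ give
$$\|\Phi_i(c)\|\mathbf 1_{\mathcal B_i}\le n^{0.02}\,(1+\|\Psi(t_i)-c\|/h)^{-2}. \tag{4}$$

For (i), independence gives $\mathbb E\Phi_i(c)=\mathcal K((\mathbb Ev_j)_j)$. The vectors $\mathbb Ev_j$ sum to $v=(\Psi(t_i)-c)/h$, and
$$\mathbb Ev_j=\frac\rho h\,b_j\{(Wx_j-\hat x_j^\circ)^TWx_i+\hat x_j^{\circ T}(Wx_i-c)\}.$$
Lemma 2 yields $\sum_j\|\mathbb Ev_j\|^2\le C(\log n+\|v\|^2)/n$. Since $e^x-1\le xe^x$, Lemma 3 gives
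$$\|\mathbb E\Phi_i(c)-\mathbf K(v)\|\le Cn^{-0.99}(\log n)(1+\|v\|)^{-2}.$$
Also, $\mathbb E|\prod_j(1+\mathrm i\omega^Tv_j)|^2\le\exp(\sum_j\mathbb E\|v_j\|^2)\le n^{0.01}$ for real $\|\omega\|\le1$. By Cauchy–Schwarz, inserting $\mathbf 1_{\mathcal B_i}$ changes the mean by $O(n^{-4})$. Integrating over $t_i$ with (3) proves (i).

For (ii), put $Y_i=h^{-1}\sum_ca_c^T\Phi_i(c)\mathbf 1_{\mathcal B_i}$. By (3), (4) and the separation, $|Y_i|\le Cn^{0.02}$ and $\mathbb E[|Y_i|\mid\mathcal F]\le Cn^{0.02}ph$. Its conditional variance is thus at most $Cn^{0.04}ph$. Bernstein's inequality completes the proof. ∎

Taking $p=1$ and a union bound shows that, with high probability,
$$\max_{\nu,c}\|S_\nu(c)-\bar S(c)\|\le n^{-1/5}. \tag{5}$$

**Lemma 5.** *With high probability, $\mathcal E_2$ holds, the spanning tree is a path, and the following holds for one of its two orientations. There are $\tau_0<\dots<\tau_q$ in $[0,L]$ such that every $t\in[0,L]$ is within $Ch$ of some $\tau_k$, $\|c_k-W\psi(\tau_k)\|\le Ch$ for all $k$, and*
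$$|(\hat\ell_{k'}-\hat\ell_k)-(\tau_{k'}-\tau_k)|\le C\{h+\Lambda(\tau_{k'}-\tau_k)\}\qquad\text{for all }k<k'. \tag{6}$$

**Proof.** *Step 1: ordering the knots.* Integrating the identity $\dot\psi(u)^T\dot\psi(t)=1-\frac12\|\dot\psi(u)-\dot\psi(t)\|^2$ in $u$ shows that
$$\|\Psi(t')-\Psi(t)\|=|t'-t|\{1+O(h+h^{2\gamma})\} \tag{7}$$
whenever either distance is $O(h)$.

Assume (5) for $\nu=0$. The grid point $c$ nearest to $\Psi(t)$ is within $\sqrt d\,h$ of $\Psi(u)$ whenever $|u-t|\le h/4$. Thus $S_*'(c)\ge1/(4M)$, and $c$ is retained.

Conversely, any retained $c$ has $S_*'(c)\ge1/(9M)$. The decay of $K$ and (3) give $S_*'(c)\le C(1+\|\Psi(t(c))-c\|/h)^{-1}$, so $c$ is within $Ch$ of the curve.

For retained $c$, let $f_c$ be the density proportional to $K((\Psi(t)-c)/h)g(t)$, and let $\tau(c)$ be its mean. By (3),
$$f_c(t)\le Ch^{-1}(1+|t-t(c)|/h)^{-4}. \tag{8}$$
Hence there is $C_1\ge1$, independent of $D$, with $|\tau(c)-t(c)|\le C_1h$ and $\|c-\Psi(\tau(c))\|\le C_1h$.

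Fix $D\ge10C_1$, and index the knots by increasing $\tau_k=\tau(c_k)$. By (7), $\|c_l-c_k\|$ and $|\tau_l-\tau_k|$ differ by at most $3C_1h$ whenever either is $O(h)$. Thus $\tau_{k+1}-\tau_k\ge7C_1h$, and the values $t(c_k)$ are at least $h$ apart. Maximality and (C1) place every $t$ within $Ch$ of some $\tau_k$.

Suppose that $k\le j<l$, $l-k\ge2$ and $\|c_l-c_k\|\le\|c_{j+1}-c_j\|$. Then $\tau_l-\tau_k\le\tau_{j+1}-\tau_j+6C_1h$, contradicting the lower bound on the gaps. So an edge between nonconsecutive knots is the strictly longest edge of a cycle. The minimum spanning tree is therefore the path $c_0,\dots,c_q$.

*Step 2: the population polygon.* We have $c_k+hS_*''(c_k)/S_*'(c_k)=\int\Psi f_{c_k}$. Expand $\Psi$ about the mean $\tau_k$. The linear term integrates to zero, and (8) bounds the remainder by $Ch^{1+\gamma}$. With Lemma 4(i), this gives
$$m_k:=c_k+h\bar S''(c_k)/\bar S'(c_k)=\Psi(\tau_k)+\varepsilon_k,\qquad\|\varepsilon_k\|\le Ch^{1+\gamma}.$$
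Let $v_l$ be the unit vector along $\Psi(\tau_l)-\Psi(\tau_{l-1})$. Then $\|v_{l+1}-v_l\|\le Ch^\gamma$, and
$$\|m_l-m_{l-1}\|=\|\Psi(\tau_l)-\Psi(\tau_{l-1})\|+v_l^T(\varepsilon_l-\varepsilon_{l-1})+O(h^{1+2\gamma}).$$
Put $p=k'-k$, so that $ph\le\tau_{k'}-\tau_k\le M$. Summation by parts bounds the sum of the middle terms over $k<l\le k'$ by $C(h^{1+\gamma}+ph^{1+2\gamma})$. By (7), the bound (6) therefore holds with
$$\ell=\sum_{k<l\le k'}\|m_l-m_{l-1}\|$$
in place of $\hat\ell_{k'}-\hat\ell_k$.

*Step 3: the jackknife.* Condition also on $S_0$, which fixes the knots. The arrays $\zeta^\nu=(S_\nu(c_l)-\bar S(c_l))_l$, $\nu=1,2$, are independent, and Lemma 4(ii) applies to each. Put $\zeta^3=(\zeta^1+\zeta^2)/2$.

The values $\bar S(c_l)$ are bounded, and $\bar S'(c_l)$ and $\|m_l-m_{l-1}\|/h$ are bounded below. So $\|m_l^\nu-m_{l-1}^\nu\|/h$ is a function of $(\zeta_{l-1}^\nu,\zeta_l^\nu)$ with three bounded derivatives near zero. On (5), Taylor's theorem gives
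$$\ell_{k'}^\nu-\ell_k^\nu=\ell+\mathcal L(\zeta^\nu)+\mathcal Q(\zeta^\nu,\zeta^\nu)+O(n^{-3/5}),$$
where $\mathcal L$ is linear and $\mathcal Q$ is symmetric bilinear. Hence
$$\hat\ell_{k'}-\hat\ell_k=\ell+\mathcal L(\zeta^3)+\mathcal Q(\zeta^1,\zeta^2)+O(n^{-3/5}).$$

Consecutive chords $m_l-m_{l-1}$ have directions differing by $O(h^\gamma)$. The coefficient of $\zeta_l$ in $\mathcal L$ is therefore $O(h^{1+\gamma})$ for $k<l<k'$, and $O(h)$ at the two ends. Lemma 4(ii) gives
$$|\mathcal L(\zeta^3)|\le Ch+Ch^\gamma n^{-0.47}\sqrt{ph}\le C(h+h^{2\gamma}ph+n^{-0.94}).$$
Given $\zeta^1$ satisfying (5), $\mathcal Q(\zeta^1,\cdot)$ is linear with coefficients $O(hn^{-1/5})$. The same lemma gives $|\mathcal Q(\zeta^1,\zeta^2)|\le Cn^{-0.67}$.

Each of $n^{-3/5}$, $n^{-0.67}$ and $n^{-0.94}$ is at most $h$. A union bound over $k,k'$ proves (6). ∎

Let $\mathcal E$ be the event described in Lemma 5. Reversing the path only reflects and shifts the $\hat z_i$, so we assume the orientation of the lemma. Put $e_i=\hat z_i+\tau_0-t_i$, and define
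$$\hat G_i=\frac1n\sum_{j\ne i}\hat w_{ij}\tilde x_j^\circ\tilde x_j^{\circ T},\qquad \hat\xi_i=\frac1N\sum_{j\ne i}\hat w_{ij}\tilde x_j^\circ(A_{ij}-\rho\,\tilde x_j^{\circ T}Wx_i).$$

**Lemma 6.** *For every $i$, $\mathbb E[\|\hat\xi_i\|^2\mathbf 1_{\mathcal E_2}]\le C/N$. On $\mathcal E$, $|\tau_{k(i)}-t_i|\le C(h+\|\hat\xi_i\|)$. Consequently $\mathbb E[e_i^2\mathbf 1_{\mathcal E}]\le CR_n^2$.*

**Proof.** Up to a positive factor and an additive constant, the criterion in step 5 of Algorithm 1 is
$$(c_k-Wx_i)^T\hat G_i(c_k-Wx_i)-2(c_k-Wx_i)^T\hat\xi_i. \tag{9}$$
Since $1\le w\le C$, Lemma 2 and (2) give $\kappa I\preceq\hat G_i\preceq CI$. Some knot is within $Ch$ of $Wx_i$, so the minimizer is within $C(h+\|\hat\xi_i\|)$ of $Wx_i$. Lemma 5 and (C1) give the second claim.

For the first, write $\hat\xi_i=W\xi_i+\xi_i'+\xi_i''$, where
$$\xi_i=\frac1N\sum_{j\ne i}w_{ij}x_jE_{ij},\qquad \xi_i'=\frac1N\sum_{j\ne i}(\hat w_{ij}\tilde x_j^\circ-w_{ij}Wx_j)E_{ij},$$
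$$\xi_i''=\frac1n\sum_{j\ne i}\hat w_{ij}\tilde x_j^\circ(Wx_j-\tilde x_j^\circ)^TWx_i .$$
Independence gives $\mathbb E\|\xi_i\|^2\le C/N$. On $\mathcal E_2$ we have $\|\xi_i''\|\le CN^{-1/2}$ and
$$\|\xi_i'\|\le\frac CN\sum_j(\delta_i+\delta_j)|E_{ij}|.$$
The symmetric matrix $(|E_{ij}|)$ has row sums, and hence norm, at most $3N$. Lemma 2 therefore gives $\sum_i\mathbb E[\|\hat\xi_i\|^2\mathbf 1_{\mathcal E_2}]\le Cn/N$.

The norms $\|\hat\xi_i\|$ do not depend on the choice of eigenvectors, and $\mathcal E_2$ is invariant under permutations of the nodes that preserve $J$. So the summands are constant on $J$ and on its complement, which proves the first claim. The last claim follows from (6). ∎

**Proof of Theorem 3(A).** Let $\mathrm{sd}$ and $\mathrm{cov}$ denote the empirical standard deviation and covariance over $[s]$, with divisor $s$. If $\mathrm{sd}(t)\le x$, then at least half of the pairs $i\ne j$ have $|t_i-t_j|\le3x$. By (C2) and Markov's inequality, $\mathbb P(\mathrm{sd}(t)\le x)\le12Mx$ for every $s\ge2$.

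Combining this with Lemma 6 and Markov's inequality, with probability at least $1-\eta$,
$$\mathrm{sd}(t)\ge1/C_\eta,\qquad \mathrm{sd}(y)\le C_\eta(|\beta|+\sigma),\qquad |e_r|+\Big(\frac1s\sum_{i\le s}e_i^2\Big)^{1/2}\le C_\eta R_n. \tag{10}$$
Now $\tilde\beta=\mathrm{cov}(y,t+e)/\mathrm{sd}(t+e)^2$. After enlarging $C_\eta$, Cauchy–Schwarz gives
$$|\hat\beta|\le C_\eta(|\beta|+\sigma),\qquad|\tilde\beta-\hat\beta|\le C_\eta(|\beta|+\sigma)R_n.$$
The claim follows from $\tilde y_r-\hat y_r=(\tilde\beta-\hat\beta)(t_r-\bar t)+\tilde\beta(e_r-\bar e)$. ∎

### 6.3 Proof of Theorem 3(B)

We construct curves at a general scale $\Delta$, since Theorem 5 needs them too. Put $a'=\min(a/2,\gamma)$, and suppose that
$$\kappa h_0(\log n)^{1+a'}\le\Delta\le1. \tag{11}$$
Choose $\lambda\in[h_0/28,h_0/14]$ with $\Delta/\lambda\in2\pi\mathbb N$.

Fix an integer $p>1/a'$. Let $\chi(u)=\kappa_0\exp\{-u^{-p}-(1-u)^{-p}\}$ on $(0,1)$, and let $\chi=0$ elsewhere on $\mathbb R$. Consider the triangle in the upper half-plane with base $[0,1]$ and base angles $\pi/(3p)$. In it, $\operatorname{Re}z^{-p}\ge|z|^{-p}/2$, and likewise for $1-z$. So $\chi$ extends holomorphically to its interior and continuously to its boundary. For small $\kappa_0>0$, throughout the triangle,
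$$|\chi(z)|\le\exp\{-\tfrac12|z|^{-p}-\tfrac12|1-z|^{-p}\},\qquad|\chi'(z)|\le\tfrac12,\qquad|\chi''(z)|\le1. \tag{12}$$

With $\mathbf e_k$ the standard basis vectors, define the base curve
$$\Gamma(u)=\tfrac12\mathbf e_d+\frac1{4d}\Big\{u\,\mathbf e_1+\sum_{k=2}^{d-1}(u-1)_+^{k+1}\mathbf e_k\Big\},\qquad 0\le u\le2.$$
The *cells* are the intervals $[b\Delta,(b+1)\Delta]$ for $0\le b<\lfloor1/\Delta\rfloor$. Given signs $\nu=(\nu_b)$, on cell $b$ put
$$\phi_\nu(u)=u+\nu_b\Delta\chi(u/\Delta-b),\qquad x_\nu(u)=\Gamma(u)+\frac{\lambda^{1+\gamma}}{4d}\{1-\cos(\phi_\nu(u)/\lambda)\}\mathbf e_d.$$
Outside the cells put $x_\nu=\Gamma$. Node $i$ has position $x_\nu(u_i)$, where the $u_i$ are i.i.d. uniform on $[0,2]$.

The perturbation and its derivative vanish at the ends of each cell. The derivative is bounded by $C\lambda^\gamma$ and has Lipschitz constant $C\lambda^{\gamma-1}$, so its $\gamma$-Hölder constant is bounded. The first coordinate of $x_\nu$ is $u/(4d)$, and the coordinates of $\Gamma$ are linearly independent functions. All inner products between points of these curves lie in $[1/4,1/2]$. After reparametrization by arclength, all these models, including that of $\Gamma$, therefore belong to $\mathcal C_\gamma(M_0(d))$ and satisfy the inequalities in (C4).

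Let $t_\nu(u)$ denote arclength. On a cell,
$$t_\nu'=\frac1{4d}\{1+\lambda^{2\gamma}\phi_\nu'^2\sin^2(\phi_\nu/\lambda)\}^{1/2}.$$
Let the subscripts $\pm$ refer to two sign vectors that differ only in $\nu_b=\pm1$. Reflection of cell $b$ exchanges $t_+'$ and $t_-'$, so $t_+=t_-$ outside that cell.

Integration by parts gives $\int\phi_\pm'^2\cos(2\phi_\pm/\lambda)=O(\lambda)$ over any subinterval of the cell. Also $\phi_+'^2-\phi_-'^2=4\chi'(u/\Delta-b)$. Expanding the square root, we obtain, uniformly on the cell,
$$t_+(u)-t_-(u)=\frac{\lambda^{2\gamma}\Delta}{4d}\{\chi(u/\Delta-b)+o(1)\}. \tag{13}$$
Let $t_*$ equal $t_\pm$ outside cell $b$ and interpolate linearly inside it. Then $|t_\pm-t_*|\le C\Lambda\Delta$.

**Lemma 7.** *Fix the positions of all nodes other than $i$, each on either of the curves $x_\pm$. Let $u_i$ be uniform on $[0,2]$. When $x_+(u_i)$ is replaced by $x_-(u_i)$, the joint law of row $i$ of $A$ and $\alpha+\beta t_*(u_i)+\epsilon_i$ changes by at most $n^{-2}$ in total variation.*

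**Proof.** For $u$ in cell $b$, let $f(u,\theta)$ be the joint density of these observations when the position is $\Gamma(u)+\lambda^{1+\gamma}(1-\cos\theta)\mathbf e_d/(4d)$ and the response has mean $\alpha+\beta t_*(u)$. Each edge factor is affine in $u$ and $\cos\theta$. Therefore
$$f(u,\theta)=\sum_{|l|<n}f_l(u)e^{\mathrm il\theta},$$
where, for each outcome, $f_l$ extends to an entire function of $u$.

Put $Y=\sqrt{\log n/N}=h_0\log n$, which is $o(\Delta)$ by (11). Let $\operatorname{Re}z$ lie in the cell, with $|\operatorname{Im}z|\le Y$. Each complex edge parameter $P$ has $\operatorname{Re}P\in[\rho/4,\rho/2]$ and $|\operatorname{Im}P|\le\rho Y$. Hence $|P|+|1-P|\le1+3\rho Y^2$. The normal density with complex mean has $L^1$ norm $e^{O(Y^2)}\le2$. Multiplying these bounds and averaging over $\theta$ gives
$$\|f_l(z)\|_{L^1}\le2e^{3NY^2}=2n^3.$$

The two densities in the lemma differ by
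$$\frac12\sum_{0<|l|<n}\int_{\text{cell }b}f_l(u)\{e^{\mathrm il\phi_+(u)/\lambda}-e^{\mathrm il\phi_-(u)/\lambda}\}\,du.$$
By conjugation it suffices to treat $l>0$. Move the integral to the other three sides of the trapezoid over the cell with base angles $\pi/(3p)$ and height $Y$. By (12), $\operatorname{Im}\phi_\pm(z)\ge\operatorname{Im}z/2$ there.

On the top side, the expression in braces has modulus at most $2e^{-Y/(2\lambda)}\le2n^{-7}$. On a slanted side at height $x$, (12) bounds it by
$$\frac{2n}\lambda\exp\Big\{-\kappa\Big(\frac\Delta x\Big)^p-\frac x{2\lambda}\Big\}\le\frac{2n}\lambda\exp\{-\kappa(\Delta/\lambda)^{p/(p+1)}\}.$$
This is at most $n^{-7}$, by (11) and $(1+a')p/(p+1)>1$. Summing over $l$, the $L^1$ distance is $O(n\cdot n^3\cdot n^{-7})$. ∎

**Proof of Theorem 3(B).** It suffices to treat the two terms of $R_n$ separately.

For $N^{-1/2}$, apply Theorem 2 to $\Gamma$ along subsequences on which $\rho$ converges. Since $V\ge\hat\beta^2/C$ and $\hat\beta\ne0$ almost surely, one small $\kappa$ works for all such subsequences.

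For $\Lambda$, take $\Delta=1$. Let $P_\pm$ be the laws of $(A,y,u_1,\dots,u_{s+1})$ under the two curves. Pass from $P_+$ to $P_-$ by switching one node at a time, conditioning on the $u_j$ of all other nodes. Only the row and the response of the switched node are affected.

Each node $i>s+1$ costs at most $n^{-2}$ in total variation, by Lemma 7. For $i\le s+1$, condition on $u_i$ as well. The Kullback–Leibler divergence is then at most $C(N\lambda^{2+2\gamma}+\Lambda^2)=o(1)$. Hence $\mathrm{TV}(P_+,P_-)\to0$.

Let $\hat y^\pm$ be the oracle formula evaluated at $y$ and the regressors $t_\pm(u_i)$. Under $P_+$, (13) shows that $4d\lambda^{-2\gamma}(\hat y^+-\hat y^-)$ converges in distribution to $\sum_{i\le s+1}\partial_i\chi(u_i)$, computed in the model $\Gamma$.

Given $y$ and $u_1,\dots,u_s$, for $u_r\in(0,1)$ this limit is $\hat\beta\chi(u_r)$ plus an affine function of $u_r$. It is almost surely nonzero there, because $\chi$ is analytic and not affine. Since $\mathbb P(u_r<1)=1/2$, for small $\kappa$ we have $P_+(|\hat y^+-\hat y^-|\ge2\kappa\Lambda)\ge0.4$. Every predictor therefore satisfies
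$$P_+(|\check y-\hat y^+|\ge\kappa\Lambda)+P_-(|\check y-\hat y^-|\ge\kappa\Lambda)\ge0.4-o(1).\qquad∎$$

### 6.4 Proof of Theorem 4

Fix $i\le s+1$. For large $n$ we have $i\notin J$, so Lemma 2 and a conditional variance bound give $\delta_i=O_P(N^{-1/2})$. We first show that the terms $\xi_i'$ and $\xi_i''$ from Lemma 6 are $o_P(N^{-1/2})$.

Condition on all positions and on all edges not incident to $i$. This fixes $W$ and every $\tilde x_j$ with $j\ne i$. Expanding in $\tilde x_i^\circ$ about $Wx_i$ gives
$$\hat w_{ij}\tilde x_j^\circ-w_{ij}Wx_j=a_j+M_j(\tilde x_i^\circ-Wx_i)+O(\delta_i^2).$$
Here $a_j$ and $M_j$ are fixed by the conditioning, with $\|a_j\|\le C\delta_j$ and $\|M_j\|\le C$. Summed against $E_{ij}$, the three terms have orders $(\rho\sum_{j\ne i}\delta_j^2)^{1/2}$, $\sqrt N\delta_i$ and $N\delta_i^2$ in probability. Each is $O_P(1)$, so $\xi_i'=O_P(1/N)$.

In $\xi_i''$, replace $\hat w_{ij}\tilde x_j^\circ$ by $w_{ij}Wx_j$, and replace the remaining $\tilde x_j^\circ$ by $\tilde x_j$. By (2), this costs at most $Cn^{-1}\sum_j(\delta_i\delta_j+\delta_j^2)=O_P(1/N)$. Next substitute
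$$\tilde x_j-Wx_j=(Q-W)x_j+B\sum_{l\in J}E_{jl}(\hat x_l^\circ-Wx_l)+BW\sum_{l\in J}E_{jl}x_l.$$
The first term contributes $O(h)$. The second contributes at most
$$Cn^{-1}\sqrt n\,\|B\|\,\|E\|\sqrt{n/N}=O_P(1/N).$$
For the third, the matrix $\sum_{j\ne i}\sum_{l\in J}w_{ij}E_{jl}x_jx_l^T$ has second moment $O(n^2)$, so its contribution is $O_P(1/N)$.

We have shown that $\hat\xi_i=W\xi_i+o_P(N^{-1/2})$. Lemma 2 and the law of large numbers also give $\hat G_i=WG(t_i)W^T+o_P(1)$.

Put $v_k=\sqrt N(\tau_k-t_i)$ and $Z_i=\sqrt N\dot\psi(t_i)^T\xi_i$. By Lemma 5, $\sqrt N(c_k-Wx_i)=W\dot\psi(t_i)v_k+o(1)$ for bounded $v_k$. So $N$ times (9) equals
$$\mathcal I(t_i)v_k^2-2Z_iv_k+o_P(1),$$
uniformly over bounded $v_k$. Lemma 6 gives $v_{k(i)}=O_P(1)$. The $v_k$ have mesh $O(h\sqrt N)=o(1)$, and $t_i$ is almost surely an interior point. Hence $v_{k(i)}=Z_i/\mathcal I(t_i)+o_P(1)$. Since $h+\Lambda=o(N^{-1/2})$, (6) gives
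$$\sqrt N\,e_i=Z_i/\mathcal I(t_i)+o_P(1).$$

Given $t_1,\dots,t_{s+1}$ and $y$, the vector $(Z_i)_{i\le s+1}$ is, up to $O(N^{-1/2})$, a sum over $j>s+1$ of i.i.d. centred vectors. Each is $O(N^{-1/2})$ and has covariance $n^{-1}\mathrm{diag}(\mathcal I(t_i)+o(1))$. By Lindeberg's theorem, the sum converges conditionally to $\mathcal N(0,\mathrm{diag}(\mathcal I(t_i)))$.

Finally, $\tilde y_r-\hat y_r=\sum_i\partial_ie_i+o_P(N^{-1/2})$. So the conditional limit of $\sqrt N(\tilde y_r-\hat y_r)$ is $\mathcal N(0,V)$. ∎

### 6.5 Proof of Theorem 5

**(A)** Discarding labels changes $s$ by at most a constant factor. By (10), $\hat y_r-\mu_r$ and $\hat\beta-\beta$ are $O_P(s^{-1/2})$. If $s\Lambda^2\le1$, Theorem 3(A) gives the claim.

Otherwise, with a bar and subscript $T$ denoting a mean over $T$,
$$y_r^\dagger-\mu_r=\bar\epsilon_T+\beta(e_r-\bar e_T)+(\tilde\beta-\beta)(\hat z_r-\bar{\hat z}_T). \tag{14}$$
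The nodes $1,\dots,s+1$ lie in $J_0$. The construction of the $\hat z_i$ and the event $\mathcal E$ treat these nodes symmetrically. On $\mathcal E$ they occupy at most $C/\Delta_0$ intervals. Averaging over which of them is the target gives
$$\mathbb E\frac{\mathbf 1_{\mathcal E}}{|T|+1}\le\frac C{s\Delta_0},\qquad \mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{|T|+1}\sum_{i\in T\cup\{r\}}\|\hat\xi_i\|\Big]=\mathbb E[\mathbf 1_{\mathcal E}\|\hat\xi_r\|]\le\frac C{\sqrt N}.$$
Since $s\Delta_0\ge\Lambda^{-2}\to\infty$, the set $T$ is nonempty with high probability. It is independent of the errors $\epsilon_i$, so the first term of (14) is $O_P((s\Delta_0)^{-1/2})$.

For $i\in T$, (6) gives $|\tau_{k(i)}-\tau_{k(r)}|\le2\Delta_0+Ch$. Using (6) again with Lemma 6,
$$|e_i-e_r|\le C(h+\Lambda\Delta_0+\|\hat\xi_i\|+\|\hat\xi_r\|).$$
So the second term of (14) is $O_P(\Lambda\Delta_0+N^{-1/2})$. The third is $O_P(\Delta_0(s^{-1/2}+R_n))$. The claim follows because $\Delta_0\le1$ and
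$$(s\Delta_0)^{-1/2}=\Lambda\Delta_0=(\Lambda/s)^{1/3}.$$

**(B)** We treat the three terms separately. For $s^{-1/2}$, take $\beta=0$ and compare $\alpha=0$ with $\alpha=2\kappa s^{-1/2}$. The Kullback–Leibler divergence is $2\kappa^2/\sigma^2$, so the two-point bound applies for small $\kappa$. For $N^{-1/2}$, take $\beta=1$ and the curve $\Gamma$, and apply Lemma 1 with $T=\{r\}$ along subsequences on which $\rho$ converges.

It remains to consider the case where $\Lambda\Delta_0$ is the largest term. Then $\Delta_0\le1$, and the degree assumption gives
$$\Delta_0/h_0\ge\sqrt{\log n}/\Lambda\ge(\log n)^{1+\gamma}.$$
Thus $\Delta=\kappa_1\Delta_0$ satisfies (11) for any fixed $\kappa_1\in(0,1/20]$. Use the curves $x_\nu$ with uniformly random signs, and take $\alpha=0$ and $\beta=1$.

With probability at least $0.95/4$, the parameter $u_r$ lies in the middle half of some cell $b$. Condition on such a $u_r$ and on all signs except $\nu_b$. By (13), the two possible values of $\mu_r$ differ by at least $2\kappa\Lambda\Delta$.

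In both models, replace $t_\pm$ by $t_*$ in the observed responses. Each replacement costs Kullback–Leibler divergence at most $Cs\Delta(\Lambda\Delta)^2=C\kappa_1^3$. Now switch the nodes one at a time, as in Section 6.3. Lemma 7 applies to every node other than $r$, labeled or not. Node $r$ costs divergence $O(N\lambda^{2+2\gamma})=o(1)$.

For small $\kappa_1$, the two conditional laws of $(A,y)$ are therefore within total variation $1/10$. Every predictor then errs by at least $\kappa\Lambda\Delta$ with conditional probability at least $0.45$, averaged over $\nu_b$. Since $0.45\times0.95/4>1/10$, the claim follows. ∎

### 6.6 Proof of Corollary 1

Let $v$ and $\hat v$ be the unit vectors in $\mathbb R^s$ along the centred $t_i$ and the centred $\hat z_i$. By (10), with high probability both are defined and $\|v-\hat v\|\le R_n^{2/3}$, uniformly in $s$. Condition on the positions and the graph, within this event.

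Up to an intercept, $y/\sigma$ is normal with identity covariance and mean $\theta v$ for some scalar $\theta$. If its mean were $\theta\hat v$, the test based on $\hat z$ would have exactly the conditional power of the oracle test. For $|\theta|\le R_n^{-1/3}$, these two normal laws are within total variation $R_n^{1/3}$.

For $|\theta|>R_n^{-1/3}$, both regression sums of squares for $y/\sigma$ are $\theta^2(1+o_P(1))$. Both residual mean squares are at most $2\theta^2R_n^{4/3}+O_P(1)$. So both $F$-statistics diverge uniformly. The critical values are bounded in $s$, and hence both powers tend to one. ∎
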